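# DIMENSION-FREE SEMISMOOTHNESS OF THE SQUARED SMOOTHING FUNCTION AND ITS APPLICATIONS IN STRONGLY MONOTONE SEMIDEFINITE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known quadratic convergence of nonsmooth Newton methods for semidefinite problems rests on an estimate whose constant blows up when the solution has small nonzero eigenvalues. We replace that estimate by an inequality with an absolute constant, which bounds the sum of the squared relative linearization errors over many scales. It holds for matrices of every order and, without smoothing, for Hilbert–Schmidt operators. We apply it to strongly monotone semidefinite complementarity problems with a bounded Lipschitz Jacobian. From any starting point, $k$ iterations of a safeguarded squared smoothing Newton method reduce the residual by the factor $(cD/k)^{k/2}$. Here $c$ depends only on the conditioning, and $D$ is an effective dimension of the problem plus a term for its nonlinearity. Neither the order of the matrices nor the spectrum of the solution enters otherwise, and strict complementarity is not assumed. For the unsmoothed method the rate is optimal up to $c$. In infinite dimensions the convergence is Q-superlinear whenever the Jacobian at the solution is a compact perturbation of the identity. We obtain the same rate for the standard semismooth Newton method with Armijo line search on the proximal augmented Lagrangian subproblems of semidefinite programming.

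**Key words.** Matrix equations, Newton's method, semismoothness, semidefinite complementarity problem, Hilbert–Schmidt operators, dimension-free convergence.

**AMS subject classifications.** 47A55, 49M15, 65K05, 90C22, 90C33.

## 1. Introduction.

### 1.1. Motivation.

Let $\mathcal S$ be the space of symmetric Hilbert–Schmidt operators on a real separable Hilbert space of dimension $n\le\infty$. For finite $n$ this is the space of symmetric matrices with the Frobenius norm. Given $F:\mathcal S\to\mathcal S$, the semidefinite complementarity problem (SDCP) asks for an $X$ with

$$X\succeq0,\qquad F(X)\succeq0,\qquad X\bullet F(X)=0. \tag{1.1}$$

It is equivalent to the nonsmooth equation $X-[X-F(X)]_+=0$, where $Y_+=(Y+|Y|)/2$.

A related equation arises in semidefinite programming (SDP). Let $\mathcal A^*y=\sum_{i=1}^m y_iA_i$. After scaling, each step of the proximal augmented Lagrangian method [18] minimizes a function of the form

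$$f(y)=\tfrac12\big\|[B+\mathcal A^*y]_+\big\|^2-b^Ty+\tfrac\alpha2\|y\|^2,\qquad \alpha>0. \tag{1.2}$$

The semismooth Newton method [17] is a standard solver for functions of this kind [16, 25].

J. Sun, D. Sun and Qi [22] treated (1.1) with the squared smoothing function, which we normalize as

$$\Phi(\varepsilon,X):=(\omega^2\varepsilon^2I+X^2)^{1/2},\qquad 0\le\omega\le n^{-1/2}. \tag{1.3}$$

The constant $\omega$ is fixed throughout. The choice $\omega=0$ means no smoothing, and it is the only choice when $n=\infty$. The error of a Newton step is governed by the remainder

$$R(X;\varepsilon,H):=\Phi(\varepsilon,X+H)-|X|-J\Phi(\varepsilon,X+H)(\varepsilon,H). \tag{1.4}$$

The central result of [22], which extends [21, 5], is that $R=O(\varepsilon^2+\|H\|^2)$ for each fixed matrix $X$. Quadratic convergence without strict complementarity follows from it.

This estimate is not uniform in $X$. If $(\lambda,v)$ is an eigenpair of $X$ and $H=-2\lambda vv^T$, then

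$$\|R(X;0,H)\|=\|H\|. \tag{1.5}$$

So the estimate guarantees nothing until the error is below the smallest nonzero eigenvalue of $|X|$. For a large matrix that eigenvalue may lie below any accuracy of interest. For an operator of infinite rank, (1.5) shows that semismoothness fails. This raises a basic question: does Newton's method converge superlinearly on semidefinite problems at a rate that survives as $n\to\infty$?

Later work has enlarged the class of semismooth matrix functions [9] and weakened the regularity assumptions at the solution [4, 12, 2]. The resulting rates are asymptotic statements about one fixed problem. Dai, Diao, Liu and Zhang [7] proved a polynomial iteration bound for a path-following smoothing Newton method, which is a different kind of guarantee. General globalization schemes such as [1] take semismoothness as a hypothesis for their superlinear rates.

For the commutative cone of nonnegative functions there is an infinite-dimensional theory. Ulbrich [23] and Hintermüller, Ito and Kunisch [13] proved semismoothness from $L^q$ to $L^p$ for $q>p$. Hintermüller and Ulbrich [14] obtained mesh independence under strict complementarity. These arguments work pointwise and do not apply when $X$ and $H$ fail to commute.

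In this paper we answer the question for strongly monotone problems. By (1.5), the remainder can be large at any one scale. We show that it cannot be large at many scales. A special case of Theorem 2.4 says that if $t_{k+1}\le t_k/2$ and $H_k^2\preceq t_k^2W$, then

$$\sum_{k=1}^N\frac{\|R(X;0,H_k)\|^2}{t_k^2}\le C\log(2N)\operatorname{tr}W \tag{1.6}$$

for every $X$, with an absolute constant $C$. No two of the operators need commute. The logarithm cannot be removed from (1.6). However, the full theorem avoids it when the scales are as widely separated as the errors of Newton's method are.

For (1.1) we deduce the global rate $(cD/k)^{k/2}$ (Theorem 6.2). If $F$ is affine, then $D$ is at most one plus the squared Hilbert–Schmidt norm of $I-JF$, regarded as an operator on $\mathcal S$. For $\omega=0$ the rate is attained up to the constant (Proposition 6.3). For (1.2), the standard method satisfies a bound that depends only on $m$, the condition number and the line search parameter (Theorem 5.1). We also prove semismoothness along compact sets of directions when $n=\infty$ (Corollary 3.4). We know of no earlier result of these kinds for the semidefinite cone.

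Rates of this shape are known for Krylov methods on compact perturbations of the identity [24, 15] and for quasi-Newton methods on smooth problems [19]. There too, a bound on the contraction factors taken together gives a bound on their product. Counting bad scales is the theme of quantitative differentiation [10]. The estimates of that theory hold on average over the base point, whereas (1.6) holds at every base point.

### 1.2. Notation and organization of the paper.

We write $s_j(T)$ for the singular values of a compact operator $T$ and $\|T\|_p$ for its Schatten norms. Thus $\|T\|=\|T\|_2$, and $\|T\|_\infty$ is the operator norm. For a linear map acting on or into $\mathcal S$, the symbol $\|\cdot\|$ denotes the induced norm. The symbol $|||T|||$ stands for any Ky Fan norm $\sum_{j\le l}s_j(T)$. We use the triangle, ideal and Hölder inequalities for these norms freely [3, 20]. We put $X\bullet Y=\operatorname{tr}(XY)$ and $X_\pm=(|X|\pm X)/2$. The relation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$.

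Let $Y\in\mathcal S$ have eigenvalues $\mu_i$, and let $c_i=(\omega^2\varepsilon^2+\mu_i^2)^{1/2}$. In an orthonormal eigenbasis of $Y$, define

$$\big[J\Phi(\varepsilon,Y)(\tau,H)\big]_{ij}:=\frac{(\mu_i+\mu_j)H_{ij}+2\omega^2\varepsilon\tau\,\delta_{ij}}{c_i+c_j},\qquad \frac00:=0. \tag{1.7}$$

If $n<\infty$, this is the Jacobian of $\Phi$ when all $c_i>0$ [22, Lemma 2.3], and otherwise it is an element of Clarke's generalized Jacobian $\partial\Phi$. The map $H\mapsto J\Phi(\varepsilon,Y)(0,H)$ is a self-adjoint contraction. Also $\|J\Phi(\varepsilon,Y)(1,0)\|\le1$ and $\|\Phi(\varepsilon,Y)-|Y|\|\le|\varepsilon|$. All these operations preserve block-diagonal structure, so block-diagonal problems are covered.

The main inequality is proved in §2. In §3 we define the effective dimension and count the bad scales. The algorithm and a general rate theorem are in §4. We treat (1.2) in §5 and (1.1) in §6, and conclude in §7.

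## 2. Dimension-free semismoothness of $\Phi(\varepsilon,X)$.

The proof compares the spectral projections of $X$ and $X+H$ on dyadic intervals. We measure the resulting blocks by

$$\nu_L(T):=\sum_j\varphi_L(s_j(T)),\qquad \varphi_L(x):=\min\{Lx^3,\,x^2,\,x\},\qquad L\ge1.$$

The function $\varphi_L$ equals $x^2$ on $[1/L,1]$ and is smaller on either side. This is what makes sums over scales converge.

**LEMMA 2.1.** *Let $L\ge1$.*

(a) *Suppose that $a\ge1$, $w_i\ge0$, $\sum_iw_i=1$, and $|||T|||\le a\sum_iw_i|||T_i|||$ for every Ky Fan norm. Then $\nu_L(T)\le3a^3\sum_iw_i\nu_L(T_i)$.*

(b) *If $0<\delta\le1/2$ and $0<x_{k+1}\le\delta x_k$ for all $k$ in an interval of integers, then*
$$\sum_k\frac{\varphi_L(x_k)}{x_k^2}\le5+\frac{\log L}{\log(1/\delta)}.$$

*Proof.* (a) The function $\varphi_L(x)/x$ is nondecreasing and $\varphi_L(x)/x^3$ is nonincreasing. Hence $\psi(x):=\int_0^x\varphi_L(u)u^{-1}du$ is convex and increasing, $\varphi_L/3\le\psi\le\varphi_L$, and $\varphi_L(ax)\le a^3\varphi_L(x)$. Weak majorization is preserved by increasing convex functions [3, §II.3]. Together with Jensen's inequality this gives
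$$\sum_j\psi(s_j(T))\le\sum_j\psi\Big(a\sum_iw_is_j(T_i)\Big)\le\sum_iw_i\sum_j\psi(as_j(T_i)),$$
and (a) follows.

(b) The $k$-th term is $\min\{Lx_k,1,1/x_k\}$. The terms with $x_k<1/L$ sum to at most $2$, and so do those with $x_k>1$. At most $1+\log L/\log(1/\delta)$ terms remain. □

For the next two lemmas, fix $X,H\in\mathcal S$ such that $Y:=X+H$ is injective. The letters $\theta$ and $\lambda$ range over $\{2^j:j\in\mathbb Z\}$. Define the spectral projections

$$P_\theta:=\mathbf 1_{[0,\theta]}(|Y|),\qquad P^\pm:=\mathbf 1_{(0,\infty)}(\pm Y),\qquad Q_\lambda:=\mathbf 1_{(\lambda/2,\lambda]}(|X|).$$

Then $P^++P^-=I$. The following estimates are of Davis–Kahan type [8].

**LEMMA 2.2.** *The following hold for every Ky Fan norm.*

(a) *If $Q$ is the spectral projection of $|X|$ for a subset of $(2\theta,\infty)$, then $\theta\,|||P_\theta Q|||\le|||HQ|||$.*

(b) *$|||P^\mp X_\pm Q_\lambda|||\le2\,|||HQ_\lambda|||$ and $|||Y_\mp X_\pm Q_\lambda|||\le3\lambda\,|||HQ_\lambda|||$.*

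*Proof.* (a) The operator $S=P_\theta Q$ satisfies $SX=YS-P_\theta HQ$. Hence
$$2\theta|||S|||\le|||SX|||\le\theta|||S|||+|||HQ|||.$$

(b) By symmetry it suffices to treat the upper signs. Let $Q=\mathbf 1_{(\lambda/2,\lambda]}(X)$ and $S=P^-Q$. Then $|Y|S+S|X|=-P^-HQ$, so
$$(|Y|+\lambda I)S=-P^-HQ+S(\lambda I-|X|).$$
Since $\|Q(\lambda I-|X|)\|_\infty\le\lambda/2$, we get $\lambda|||S|||\le2|||HQ_\lambda|||$. It follows that $|||\,S|X|\,|||\le2|||HQ_\lambda|||$ and $|||\,|Y|S\,|||\le3|||HQ_\lambda|||$. Finally, $P^-X_+Q_\lambda=S|X|$ and $Y_-X_+Q_\lambda=|Y|S|X|$. □

The next lemma is the main step. Up to a small multiple of $\|H\|^2$, it splits the remainder into contributions from the spectral intervals of $X$.

**LEMMA 2.3.** *For every $L\ge1$,*

$$\|R(X;0,H)\|^2\lesssim L^{-1/4}\|H\|^2+\sum_\lambda\sum_{\theta\ge\lambda/2}\lambda\theta\,\nu_L(HQ_\lambda/\theta). \tag{2.1}$$

*Proof.* Write $R=R(X;0,H)$. Since $J\Phi(0,Y)(0,Y)=|Y|$, we have $R=J\Phi(0,Y)(0,X)-|X|$. In an eigenbasis of $Y$ this reads

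$$R_{ij}=\frac{(M+M^T)_{ij}}{|\mu_i|+|\mu_j|},\qquad M:=YX-|Y||X|=-2(Y_-X_++Y_+X_-).$$

Group the entries according to the $\theta$ for which $\theta/2<\max\{|\mu_i|,|\mu_j|\}\le\theta$. This gives

$$\|R\|^2\le4\sum_\theta\theta^{-2}\|P_\theta(M+M^T)P_\theta\|^2\lesssim\sum_\theta\big(\|A_\theta\|^2+\|B_\theta\|^2\big), \tag{2.2}$$

where, with $Q=\mathbf 1_{[0,2\theta]}(|X|)$ and $Q'=I-Q=\sum_{\lambda\ge4\theta}Q_\lambda$,

$$A_\theta:=\theta^{-1}P_\theta(MQ+QM^T)P_\theta,\qquad B_\theta:=\theta^{-1}P_\theta MQ'P_\theta.$$

*The terms $B_\theta$.* Put
$$b_\lambda:=\lambda^2\nu_1(HQ_\lambda/\lambda),\qquad S_\lambda:=P_{\lambda/4}Q_\lambda,\qquad G^\pm_\lambda:=S_\lambda X_\pm S_\lambda^T.$$
Since $\|S_\lambda\|_\infty\le1$, Lemmas 2.2(a) and 2.1(a) give $\|S_\lambda\|_3^3=\nu_1(S_\lambda)\lesssim b_\lambda/\lambda^2$. Hence

$$\|G_\lambda^\pm\|_{3/2}\le\lambda\|S_\lambda\|_3^2\lesssim\lambda^{-1/3}b_\lambda^{2/3},\qquad\|G_\lambda^\pm\|_3\le\lambda\|S_\lambda\|_3\lesssim\lambda^{1/3}b_\lambda^{1/3}. \tag{2.3}$$

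Let $U_\theta^\pm:=Y_\mp P_\theta/\theta$. Then $\sum_\theta(U^\pm_\theta)^2\preceq\frac43I$. Because $P_\theta P_{\lambda/4}=P_\theta$ for $\lambda\ge4\theta$,
$$B_\theta=-2\sum_\pm\sum_{\lambda\ge4\theta}U_\theta^\pm G_\lambda^\pm P_\theta.$$
Fix a sign and suppress it. Dropping the last factor $P_\theta$ can only increase the norm. Expanding the square and using (2.3), we obtain

$$\begin{aligned}\sum_\theta\Big\|U_\theta\sum_{\lambda\ge4\theta}G_\lambda\Big\|^2&=\sum_{\lambda,\lambda'}\operatorname{tr}\Big(G_\lambda\Big[\sum_{4\theta\le\min\{\lambda,\lambda'\}}U_\theta^2\Big]G_{\lambda'}\Big)\\&\lesssim\sum_{\lambda'\le\lambda}\|G_\lambda\|_{3/2}\|G_{\lambda'}\|_3\lesssim\sum_{\lambda'\le\lambda}(\lambda'/\lambda)^{1/3}b_\lambda^{2/3}b_{\lambda'}^{1/3}.\end{aligned}$$

To justify the expansion, first restrict to $\theta\ge\theta_0$, where all the sums are finite, and then let $\theta_0\to0$. Since $b_\lambda^{2/3}b_{\lambda'}^{1/3}\le b_\lambda+b_{\lambda'}$,

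$$\sum_\theta\|B_\theta\|^2\lesssim\sum_\lambda b_\lambda. \tag{2.4}$$

*A first-order bound for $A_\theta$.* We have $MQ=\sum_{\lambda\le2\theta}MQ_\lambda$, so Lemma 2.2(b) gives $|||A_\theta|||\lesssim\sum_{\lambda\le2\theta}(\lambda/\theta)|||HQ_\lambda|||$. Lemma 2.1(a), with the weights $\lambda/(4\theta)$, yields

$$\nu_L(A_\theta/\theta)\lesssim\sum_{\lambda\le2\theta}(\lambda/\theta)\,\nu_L(HQ_\lambda/\theta). \tag{2.5}$$

*A second-order bound for $A_\theta$.* Let $\Delta:=|Y|-|X|$. Since $Q$ commutes with $X$ and $|Y|^2=Y^2$, direct expansion shows that
$$MQ+QM^T=\Delta Q\Delta-HQH+|Y|Q'|Y|-YQ'Y.$$
Thus $\theta A_\theta=T_1T_1^T-T_2T_2^T+T_3T_3^T-T_4T_4^T$, where
$$T_1=P_\theta\Delta Q,\qquad T_2=P_\theta HQ,\qquad T_3=|Y|P_\theta Q',\qquad T_4=YP_\theta Q'.$$
We claim that

$$\|T_i/\theta\|_{7/2}^{7/2}\lesssim\nu_1(H/\theta),\qquad i=1,\dots,4. \tag{2.6}$$

For $i=2,3,4$ we have $\|T_i\|_\infty\le3\theta$ and, by Lemma 2.2(a), $|||T_i|||\le|||H|||$. Since $x^{7/2}\lesssim\varphi_1(x)$ on $[0,3]$, Lemma 2.1(a) gives (2.6).

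For $i=1$, the identity $(P^+-P^-)H-\Delta=2(P^-X_++P^+X_-)$ gives
$$T_1=(P^+-P^-)T_2-2\sum_\pm\sum_{\lambda\le2\theta}P_\theta P^\mp X_\pm Q_\lambda.$$
The operator $T=P^\mp X_\pm Q_\lambda$ satisfies $\|T\|_\infty\le\lambda\le2\theta$ and, by Lemma 2.2(b), $|||T|||\le2|||H|||$. Therefore
$$\|T/\theta\|_{7/2}^{7/2}\le(\lambda/\theta)^{1/2}\|T/\theta\|_3^3\lesssim(\lambda/\theta)^{1/2}\nu_1(H/\theta).$$
The triangle inequality and $\sum_{\lambda\le2\theta}(\lambda/\theta)^{1/7}\lesssim1$ complete the proof of (2.6). It follows that

$$\|A_\theta/\theta\|_{7/4}^{7/4}\lesssim\nu_1(H/\theta). \tag{2.7}$$

*Combining the bounds.* We have $\|A_\theta/\theta\|_\infty\le8$. For $0\le x\le8$,
$$x^2\le L^{-1/4}x^{7/4}+8\varphi_L(x),$$
as one sees by separating the cases $x\le1/L$ and $x>1/L$. Apply this to the singular values of $A_\theta/\theta$ and use (2.5) and (2.7):
$$\|A_\theta\|^2\lesssim L^{-1/4}\theta^2\nu_1(H/\theta)+\sum_{\lambda\le2\theta}\lambda\theta\,\nu_L(HQ_\lambda/\theta).$$
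By Lemma 2.1(b), $\sum_\theta\theta^2\nu_1(H/\theta)\le5\|H\|^2$. Also, $b_\lambda$ is at most the term $\theta=\lambda$ of the double sum in (2.1). Thus (2.2) and (2.4) imply (2.1). □

We can now prove the main result of this section.

**THEOREM 2.4.** *Let $X\in\mathcal S$, $0<\delta\le1/2$ and $L\ge1$, and let $W\succeq0$ have finite trace. Suppose that $t_k>0$, $\varepsilon_k\in\mathbb R$ and $H_k\in\mathcal S$, $k=1,\dots,N$, satisfy*
$$t_{k+1}\le\delta t_k,\qquad \Sigma_k:=\omega^2\varepsilon_k^2I+H_k^2\preceq t_k^2W.$$
*Then*

$$\sum_{k=1}^N\frac{\|R(X;\varepsilon_k,H_k)\|^2}{t_k^2}\lesssim\Big(1+\frac{\log L}{\log(1/\delta)}\Big)\operatorname{tr}W+\frac1L\sum_{k=1}^N\frac{\operatorname{tr}\Sigma_k}{t_k^2}. \tag{2.8}$$

*In particular, the left side is $\lesssim\log(2N)\operatorname{tr}W$. If $n<\infty$ and all $\varepsilon_k=0$, the $k$-th remainder may be formed with any element of Clarke's generalized Jacobian of $|\cdot|$ at $X+H_k$.*

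*Proof.* Suppose first that every $\varepsilon_k=0$ and every $X+H_k$ is injective. The projections $Q_\lambda$ do not depend on $k$. From $Q_\lambda H_k^2Q_\lambda\preceq t_k^2Q_\lambda WQ_\lambda$ we get $s_j(H_kQ_\lambda)\le t_kx_j$, where $x_j:=s_j(W^{1/2}Q_\lambda)$ and $\sum_jx_j^2=\operatorname{tr}(WQ_\lambda)$. By Lemma 2.1(b),
$$\sum_k\frac{\theta^2}{t_k^2}\,\nu_{L^4}(H_kQ_\lambda/\theta)\le\sum_j\sum_k\frac{\theta^2}{t_k^2}\,\varphi_{L^4}\Big(\frac{t_kx_j}\theta\Big)\le\Big(5+\frac{4\log L}{\log(1/\delta)}\Big)\operatorname{tr}(WQ_\lambda).$$
Apply Lemma 2.3 with $L^4$ in place of $L$, divide by $t_k^2$, and sum over $k$. Since $\sum_{\theta\ge\lambda/2}\lambda/\theta=4$ and $\sum_\lambda\operatorname{tr}(WQ_\lambda)\le\operatorname{tr}W$, we obtain (2.8).

Next we remove injectivity. Let $H_k'\to H_k$ with $X+H_k'$ injective. Then $(H_k')^2\preceq t_k^2W'$ for
$$W':=2W+2\sum_k(H_k'-H_k)^2/t_k^2,$$
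and $\operatorname{tr}W'\to2\operatorname{tr}W$. So (2.8) holds for remainders formed with pointwise limits of the maps $J\Phi(0,X+H_k')(0,\cdot)$. By convexity it also holds for convex combinations of such limits.

For $n<\infty$ these combinations make up Clarke's generalized Jacobian. For any $n$ they include (1.7). Indeed, take $H_k'=H_k\pm sZ$ with $s\downarrow0$, where $Z\succeq0$ is injective on $\ker(X+H_k)$ and zero on its orthogonal complement. By dominated convergence both limits exist, and their average is (1.7).

It remains to allow $\omega\varepsilon_k\ne0$, in which case $n<\infty$. We use the dilation
$$\widehat X=\begin{bmatrix}X&0\\0&-X\end{bmatrix},\qquad\widehat H_k=\begin{bmatrix}H_k&\omega\varepsilon_kI\\\omega\varepsilon_kI&-H_k\end{bmatrix}.$$
Then $\widehat H_k^2=\operatorname{diag}(\Sigma_k,\Sigma_k)$, and both diagonal blocks of $|\widehat X+\widehat H_k|$ equal $\Phi(\varepsilon_k,X+H_k)$. Hence $R(X;\varepsilon_k,H_k)$ is the upper left block of $R(\widehat X;0,\widehat H_k)$. This follows from the chain rule if $\omega\varepsilon_k\ne0$ and from (1.7) otherwise. The case already proved, with $\operatorname{diag}(W,W)$, gives (2.8). The choice $L=N$ gives the logarithmic bound. □

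For diagonal matrices, (1.6) holds without the logarithm. Indeed, $|R_{ii}|\le2|X_{ii}|$, and $R_{ii}=0$ unless $X_{ii}^2\le t_k^2W_{ii}$. In general the logarithm is needed.

**EXAMPLE 2.5.** Let $l\ge1$ be an integer, $p=4^l$, $h=2^{-l}$ and $\lambda_i=2^{-il}$. With orthonormal vectors $e_0,\dots,e_p$, put
$$X=\sum_{i=1}^p\lambda_ie_ie_i^T,\qquad W=4e_0e_0^T+2h^2\sum_{i=1}^pe_ie_i^T.$$
For $1\le i\le p$ and $0\le j<l$, let
$$t=2^j\lambda_i,\qquad H=th(e_0e_i^T+e_ie_0^T)-\lambda_ie_0e_0^T.$$
These $N=l4^l$ values of $t$ are distinct powers of two, and $H^2\preceq t^2W$.

On the plane spanned by $e_0$ and $e_i$, the operator $Y=X+H$ satisfies $Y^2=a^2I$ with $a^2=\lambda_i^2+t^2h^2\le2\lambda_i^2$. On that plane $R=(XY+YX)/(2a)-X$, and its two off-diagonal entries are $th\lambda_i/(2a)$. Thus $\|R\|^2\ge t^2h^2/4$. The left side of (1.6) is therefore at least $l/4$, while $\operatorname{tr}W=6$.

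## 3. Effective dimension and the number of bad scales.

In Newton's method the perturbation $H$ is, to first order, the image of the current error under a fixed linear map. The following quantity measures how large $W$ must be for that map.

**DEFINITION 3.1.** *Let $K$ be a bounded linear map from a Hilbert space into $\mathcal S$, and let $\eta\ge0$. The effective dimension $d_K(\eta)\in[0,\infty]$ is the infimum of $\operatorname{tr}W$ over all $W\succeq0$ with the following property: whenever $\|u\|\le1$, there is an $H\in\mathcal S$ with $H^2\preceq W$ and $\|Ku-H\|\le\eta$.*

The function $d_K$ is nonincreasing.

**PROPOSITION 3.2.** (a) *If $K$ is compact, then $d_K(\eta)\le\sum_{s_j(K)>\eta}s_j(K)^2$. In particular, $d_K(\eta)<\infty$ for $\eta>0$, and $d_K(0)\le\|K\|^2\operatorname{rank}K$.*

(b) *Suppose that $n<\infty$ and $\|Ku\|_p\le an^{1/p-1/2}\|u\|$ for all $u$. If $p=\infty$, then $d_K(0)\le a^2$. If $2<p<\infty$ and $\eta>0$, then $d_K(\eta)\le a^2(a/\eta)^{4/(p-2)}$.*

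*Proof.* (a) Write $Ku=\sum_js_j\langle f_j,u\rangle A_j$ with orthonormal systems $(f_j)$ and $(A_j)$. Let $H$ be the part of this sum with $s_j>\eta$, so that $\|Ku-H\|\le\eta$. By the Cauchy–Schwarz inequality, $\|Hv\|^2\le\sum_{s_j>\eta}s_j^2\|A_jv\|^2$ for every vector $v$. Take $W=\sum_{s_j>\eta}s_j^2A_j^2$.

(b) Take $W=r^2I/n$, and obtain $H$ from $Ku$ by deleting the eigenvalues of modulus above $r/\sqrt n$. For $p=\infty$ choose $r=a$. For $p<\infty$ we have $\|Ku-H\|^2\le a^pr^{2-p}$, and we choose $r$ to make this equal to $\eta^2$. □

The hypothesis of (b) is the matrix form of the norm gap in [23, 13]. The bound it gives does not involve the rank of $K$.

Now fix $X\in\mathcal S$, a map $K$ as above, and $\Lambda\ge\max\{1,\|K\|\}$. We consider sequences with $t_k>0$ and

$$\|u_k\|\le t_k,\qquad|\varepsilon_k|\le t_k,\qquad\|H_k-Ku_k\|\le\beta_kt_k, \tag{3.1}$$

and we put

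$$\xi_k:=\Lambda\frac{\|R(X;\varepsilon_k,H_k)\|}{t_k}+\beta_k,\qquad D(\eta):=1+d_K(\eta)+\sum_k\beta_k^2. \tag{3.2}$$

As in Theorem 2.4, arbitrary Clarke Jacobians are allowed when $n<\infty$ and all $\varepsilon_k=0$.

**PROPOSITION 3.3.** *Let $0<\gamma\le1/2$. Suppose that a sequence of length $N$ satisfies (3.1), $t_{k+1}\le\gamma t_k$ and $\xi_k>\gamma/2$. Then $N\le c\,D(\gamma/c)/\gamma^2$, where $c$ depends only on $\Lambda$.*

*Proof.* Fix $\eta>0$ with $D=D(\eta)<\infty$. Choose $W_0$ as in Definition 3.1 with $\operatorname{tr}W_0\le d_K(\eta)+1$. Then $H_k=H_k'+H_k''$ with $(H_k')^2\preceq t_k^2W_0$ and $\|H_k''\|\le(\eta+\beta_k)t_k$. Theorem 2.4 applies with $\delta=\gamma$ and
$$W=\omega^2I+2W_0+2\sum_k(H_k'')^2/t_k^2.$$
Here $\operatorname{tr}W\le4(D+\eta^2N)$ and $\sum_k\operatorname{tr}\Sigma_k/t_k^2\le3\Lambda^2N+2D$.

Take $L=L_0/\gamma^2$ with $L_0\ge1$. Then $\log L/\log(1/\gamma)\le2+\log_2L_0$, and hence
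$$\frac{\gamma^2N}4\le\sum_k\xi_k^2\le C\Lambda^2(1+\log L_0)(D+\eta^2N)+\frac{C\Lambda^4\gamma^2N}{L_0}$$
with an absolute constant $C\ge1$. Choose $L_0=16C\Lambda^4$, $c=16C\Lambda^2(1+\log L_0)$ and $\eta=\gamma/c$. The two terms on the right that contain $N$ are then at most $\gamma^2N/16$ each, and the assertion follows. □

A first consequence is semismoothness in infinite dimensions, in the sense of the Newton differentiability of [13].

**COROLLARY 3.4.** *If $K$ is compact, then for every $X\in\mathcal S$,*
$$\|R(X;0,Ku)\|=o(\|u\|)\qquad\text{as }u\to0.$$

*Proof.* Otherwise there are $\gamma\in(0,1/2]$ and $u_k\to0$ with $\|R(X;0,Ku_k)\|>\gamma\|u_k\|$. Pass to a subsequence along which $t_k:=\|u_k\|$ satisfies $t_{k+1}\le\gamma t_k$. Propositions 3.2(a) and 3.3 bound the length of this subsequence, which is a contradiction. □

By (1.5), the corollary fails for the identity map at every $X$ of infinite rank.

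## 4. The squared smoothing Newton method.

Let $T(X):=X-F(X)$. Following [22], we write $Z=(\varepsilon,X)$ and solve

$$E(Z):=\begin{bmatrix}\varepsilon\\X-\tfrac12\big[T(X)+\Phi(\varepsilon,T(X))\big]\end{bmatrix}=0. \tag{4.1}$$

The operator $JE(Z)$ is defined from (1.7) by the chain rule. The Newton equation below has the same form as in [22]. In place of the line search we use a safeguard of projection steps. The number $\kappa$ is the conditioning bound in (6.1).

**ALGORITHM 4.1.**

*Step 0.* Choose any $Z^0\in\mathbb R\times\mathcal S$ and set $k:=0$.

*Step 1.* Stop if $E(Z^k)=0$. Otherwise put $\zeta_k:=\|E(Z^k)\|^2/(4\|E(Z^0)\|)$.

*Step 2.* Solve $E(Z^k)+JE(Z^k)(\Delta Z^k)=(\zeta_k,0)$.

*Step 3.* If $\|E(Z^k+\Delta Z^k)\|\le\frac12\|E(Z^k)\|$, set $Z^{k+1}:=Z^k+\Delta Z^k$. Otherwise, starting from $X=X^k$, repeat $X\leftarrow[X-\kappa^{-3}F(X)]_+$ until $\|E(\zeta_k,X)\|\le\frac12\|E(Z^k)\|$, and set $Z^{k+1}:=(\zeta_k,X)$.

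*Step 4.* Increase $k$ by one and return to Step 1.

Each iteration solves one linear system. The next theorem turns Proposition 3.3 into a rate. We state it for sequences so that it also covers the line search method of §5.

**THEOREM 4.2.** *Let $0<q<1$. Suppose that a finite or infinite sequence, indexed from $k=0$, satisfies (3.1) and*
$$t_{k+1}\le\min\{q,\xi_k\}\,t_k.$$
*Then there is a constant $c$, depending only on $\Lambda$ and $q$, such that the following hold.*

(a) *At most $c\,D(1/c)$ indices satisfy $\xi_k>1/2$.*

(b) *For each $\delta\in(0,1)$, at most $c\,D(\delta/c)/\delta^2$ indices satisfy $t_{k+1}>\delta t_k$.*

(c) *For all $k\ge1$, $t_k\le\big(c\,D(0)/k\big)^{k/2}t_0$.*

*Proof.* (a) Choose $l$ with $q^l\le1/2$. Split the indices with $\xi_k>1/2$ into residue classes modulo $l$. Proposition 3.3 with $\gamma=1/2$ applies to every finite subset of each class.

(b) Let $r_k=t_{k+1}/t_k$. The indices with $r_k>1/2$ are counted in (a). Every other index with $r_k>\delta$ satisfies $\gamma/2<r_k\le\gamma$ for some $\gamma=2^{-j}\in(\delta,1/2]$. Along the indices belonging to one such $\gamma$, each $t_k$ is at most $\gamma$ times the previous one, and $\xi_k\ge r_k>\gamma/2$. Proposition 3.3 bounds their number by $cD(\delta/c)/\gamma^2$. Summing over $\gamma$ and enlarging $c$ gives (b).

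(c) By (b), the $j$-th largest of $r_0,\dots,r_{k-1}$ is at most $(cD(0)/j)^{1/2}$. Their product is therefore at most $(cD(0))^{k/2}/\sqrt{k!}$. Since $k!\ge(k/e)^k$, part (c) follows after replacing $c$ by $ec$. □

## 5. Application to the SDP.

In this section $n<\infty$. We minimize (1.2) by the usual semismooth Newton method. Fix $\sigma\in(0,1/2)$. At $y^k$, choose any $\mathcal P_k$ in Clarke's generalized Jacobian of $[\,\cdot\,]_+$ at $B+\mathcal A^*y^k$, and solve

$$(\alpha I+\mathcal A\mathcal P_k\mathcal A^*)\Delta y^k=-\nabla f(y^k). \tag{5.1}$$

Set $y^{k+1}=y^k+s\Delta y^k$, where $s$ is the first of $1,\frac12,\frac14,\dots$ for which

$$f(y^k+s\Delta y^k)\le f(y^k)+\sigma s\nabla f(y^k)^T\Delta y^k. \tag{5.2}$$

**THEOREM 5.1.** *Let $y^*$ minimize (1.2). Put $\kappa:=1+\|\mathcal A\|^2/\alpha$ and $K:=\mathcal A^*/\sqrt\alpha$, and let*
$$D:=1+d_K(0)\le1+\frac1\alpha\sum_{i=1}^m\|A_i\|^2\le m\kappa.$$
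*There is a constant $c$, depending only on $\kappa$ and $\sigma$, such that for every starting point and every $k\ge1$,*

$$f(y^k)-f(y^*)\le\Big(\frac{cD}k\Big)^k\big(f(y^0)-f(y^*)\big). \tag{5.3}$$

*The unit step is rejected at most $cD$ times in the whole run.*

*Proof.* The bounds on $D$ follow from Proposition 3.2(a). By scaling $y$ we may assume $\alpha=1$. Then $f$ is $1$-strongly convex, $\nabla f$ is $\kappa$-Lipschitz, and the matrix in (5.1) lies between $I$ and $\kappa I$.

Define $t_k\ge0$ by $t_k^2=2(f(y^k)-f(y^*))$. We need only consider indices with $t_k>0$. Put $e=y^k-y^*$ and $g=\nabla f(y^k)$, so that
$$\|e\|\le t_k\le\|g\|\le\sqrt\kappa\,t_k.$$
Condition (5.2) holds whenever $s\le1/\kappa$. Hence the accepted step is at least $1/(2\kappa)$. Since $-g^T\Delta y^k\ge\|g\|^2/\kappa$,

$$t_{k+1}^2\le(1-\sigma/\kappa^2)\,t_k^2. \tag{5.4}$$

Let $Y^*=B+\mathcal A^*y^*$ and $H=\mathcal A^*e$. Let $\rho_k$ be the largest norm of a remainder $R(Y^*;0,sH)$, over $s\in[0,1]$ and all Clarke Jacobians at $Y^*+sH$. The maximum is attained by compactness.

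The error $\hat e=e+\Delta y^k$ of the unit step satisfies $(I+\mathcal A\mathcal P_k\mathcal A^*)\hat e=-\frac12\mathcal AR$, where $R$ is one of these remainders with $s=1$. Therefore

$$\|\hat e\|\le\tfrac12\sqrt\kappa\,\rho_k,\qquad\hat t^{\,2}:=2\big(f(y^k+\Delta y^k)-f(y^*)\big)\le\tfrac14\kappa^2\rho_k^2. \tag{5.5}$$

Next let $h(s)=f(y^*+se)$. By the chain rule [6, §2.6], for almost every $s$ we have $sh''(s)-h'(s)=-\frac12H\bullet R(Y^*;0,sH)$ for some Clarke Jacobian. Integration over $[0,1]$ gives

$$|g^Te-t_k^2|\le\tfrac12\sqrt\kappa\,t_k\rho_k. \tag{5.6}$$

Suppose that the unit step is rejected. Then $\hat t^{\,2}-t_k^2>2\sigma g^T(\hat e-e)$. By (5.5) and (5.6),
$$(1-2\sigma)t_k^2<\hat t^{\,2}+|g^Te-t_k^2|+\|g\|\|\hat e\|\le\tfrac14\kappa^2\rho_k^2+\kappa t_k\rho_k.$$
Hence $t_k\le\Lambda\rho_k$ for a constant $\Lambda\ge\kappa$ depending only on $\kappa$ and $\sigma$. If instead the unit step is accepted, then $t_{k+1}=\hat t\le\Lambda\rho_k$. In both cases $t_{k+1}\le\Lambda\rho_k$.

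Let $s_k$ attain the maximum $\rho_k$. Apply Theorem 4.2 with $X=Y^*$, $u_k=s_ke$, $H_k=Ku_k$, $\varepsilon_k=\beta_k=0$, and $q$ given by (5.4). Then $\xi_k=\Lambda\rho_k/t_k$. Part (c) gives (5.3). A rejection implies $\xi_k\ge1$, so part (a) bounds the number of rejections. □

Thus, for given $m$, $\kappa$ and $\sigma$, relative accuracy $\epsilon$ is reached in $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ iterations, uniformly in $n$, $B$, $b$ and $y^0$.

## 6. Application to the SDCP.

Now let $n\le\infty$. We assume that $F:\mathcal S\to\mathcal S$ is continuously differentiable and that, for some $\kappa\ge1$ and $\Gamma\ge0$ and all $X,X',H\in\mathcal S$,

$$H\bullet JF(X)H\ge\kappa^{-1}\|H\|^2,\qquad\|JF(X)\|\le\kappa,\qquad\|JF(X)-JF(X')\|\le\Gamma\|X-X'\|. \tag{6.1}$$

The map $X\mapsto[X-\kappa^{-3}F(X)]_+$ is then a contraction with factor $(1-\kappa^{-4})^{1/2}$. So (1.1) has a unique solution $X^*$, and we put $Z^*=(0,X^*)$. In this section $c$ denotes constants that depend only on $\kappa$. The next proposition collects standard consequences of strong monotonicity; compare [11].

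**PROPOSITION 6.1.** *Assume (6.1). For every $Z$, the operator $JE(Z)$ is invertible, and*
$$\|JE(Z)^{-1}\|\le c,\qquad c^{-1}\|Z-Z^*\|\le\|E(Z)\|\le c\|Z-Z^*\|.$$
*Each use of the safeguard in Algorithm 4.1 takes at most $c$ projection steps.*

*Proof.* The operator $\mathcal P:=\frac12[I+J\Phi(\varepsilon,T(X))(0,\cdot)]$ is self-adjoint with spectrum in $[0,1]$. Let $U=H-JF(X)H$, and let $V=H-\mathcal PU$ be the second component of $JE(Z)(0,H)$. Then
$$0\le\mathcal PU\bullet(I-\mathcal P)U=(H-V)\bullet(V-JF(X)H),$$
which gives $\|H\|\le\kappa(1+\kappa)\|V\|$. The same bound holds when $JF(X)$ is replaced by any convex combination of $JF(X)$ and $I$. By the method of continuity, $H\mapsto V$ is onto. Since $JE(Z)$ is block triangular and $\|J\Phi(\varepsilon,T(X))(1,0)\|\le1$, we get $\|JE(Z)^{-1}\|\le c$.

Now let $V=X-[T(X)]_+$. Firm nonexpansiveness of the projection gives
$$(X-X^*-V)\bullet\big(V-F(X)+F(X^*)\big)\ge0.$$
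Hence $\|X-X^*\|\le\kappa(1+\kappa)\|V\|$. Also $\|V\|\le(2+\kappa)\|X-X^*\|$. The second component of $E(Z)$ differs from $V$ by at most $|\varepsilon|/2$, which proves the two-sided bound.

Finally, $\zeta_k\le\frac14\|E(Z^k)\|$, so
$$\|E(\zeta_k,X)\|\le\tfrac38\|E(Z^k)\|+(2+\kappa)\|X-X^*\|.$$
The last assertion follows from the contraction property. □

**THEOREM 6.2.** *Assume (6.1), and let $\{Z^k\}$ be generated by Algorithm 4.1 from any starting point. Put*
$$K:=I-JF(X^*),\qquad D(\eta):=1+d_K(\eta)+\Gamma^2\|E(Z^0)\|^2.$$
*There is a constant $c$, depending only on $\kappa$, such that the following hold.*

(a) *The safeguard is used at most $c\,D(1/c)$ times. For each $\delta\in(0,1)$, at most $c\,D(\delta/c)/\delta^2$ iterations satisfy $\|E(Z^{k+1})\|>\delta\|E(Z^k)\|$.*

(b) *If $d_K(0)<\infty$, then for all $k\ge1$,*

$$\|E(Z^k)\|\le\Big(\frac{c\,D(0)}k\Big)^{k/2}\|E(Z^0)\|. \tag{6.2}$$

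(c) *If $K$ is compact, then the algorithm either stops at $Z^*$, or eventually takes only Newton steps and converges to $Z^*$ Q-superlinearly. If $n<\infty$, the convergence is Q-quadratic.*

*Proof.* By Proposition 6.1 there is a $c_0=c_0(\kappa)$ with $t_k:=c_0\|E(Z^k)\|\ge\|Z^k-Z^*\|$. The algorithm ensures that $t_{k+1}\le t_k/2$, and hence that $\zeta_k\le2^{-k-2}\|E(Z^k)\|$. Put
$$u_k=X^k-X^*,\qquad H_k=T(X^k)-T(X^*),\qquad R_k=R(T(X^*);\varepsilon^k,H_k).$$
By (6.1), both $\|H_k-Ku_k\|$ and $\|H_k-JT(X^k)u_k\|$ are at most $\Gamma t_k^2/2$.

Let $\mathcal P_k$ be the operator $\mathcal P$ of the preceding proof at $Z^k$. The Newton equation and $E(Z^*)=0$ give
$$JE(Z^k)(Z^k+\Delta Z^k-Z^*)=\Big(\zeta_k,\ \tfrac12R_k+\mathcal P_k\big(H_k-JT(X^k)u_k\big)\Big).$$
By Proposition 6.1,

$$\|E(Z^k+\Delta Z^k)\|\le c\big(\|R_k\|+\Gamma t_k^2+\zeta_k\big). \tag{6.3}$$

Choose $\Lambda=\Lambda(\kappa)\ge1+\kappa$ large enough, and put $\beta_k=\Lambda(1+\Gamma t_0)2^{-k}$. Then (3.1) holds and $\sum_k\beta_k^2\le c(1+\Gamma^2\|E(Z^0)\|^2)$. With $\xi_k$ defined by (3.2) at the base point $T(X^*)$, inequality (6.3) implies
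$$\|E(Z^k+\Delta Z^k)\|\le\xi_k\|E(Z^k)\|.$$

If the Newton step is accepted, then $t_{k+1}\le\xi_kt_k$. If it is rejected, then $\xi_k>1/2$, and again $t_{k+1}\le\xi_kt_k$. Theorem 4.2 with $q=1/2$ proves (a) and (b).

If $K$ is compact, then $D(\eta)<\infty$ for every $\eta>0$. By (a), the safeguard is used finitely often and $t_{k+1}/t_k\to0$. Since $t_k$ is comparable to $\|Z^k-Z^*\|$, the convergence is Q-superlinear. If $n<\infty$, then $\|R_k\|=O(t_k^2)$ by [22, Theorem 2.5], and (6.3) gives the Q-quadratic rate, with a constant that depends on the problem. □

Proposition 3.2 gives two kinds of families on which these bounds are uniform in $n$. In the first, the singular values of $K$ are dominated by a fixed sequence that tends to zero. In the second, $K$ satisfies a fixed norm gap inequality.

We finish by showing that (6.2) is sharp for $\omega=0$, and that compactness cannot be dropped from (c). The example uses the familiar chain on which an active set method corrects one index per step.

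**PROPOSITION 6.3.** *Let $\omega=0$.*

(a) *For every $d\ge1$, every integer $k\ge4d$ and every $n>k$, there is an affine $F$ satisfying (6.1) with $\kappa=2$ and $d_K(0)\le d$, for which Algorithm 4.1, started at $Z^0=0$, gives*
$$\|E(Z^k)\|\ge\Big(\frac d{4k}\Big)^{k/2}\|E(Z^0)\|.$$

(b) *For $n=\infty$ there is an affine $F$ satisfying (6.1) with $\kappa=2$, for which the iterates from $Z^0=0$ satisfy $\|X^j-X^*\|=4^{-j}\|X^*\|>0$ for all $j$.*

*Proof.* Let $0<\delta\le1/4$ and $2\le N\le n$. Put $U_i=e_ie_i^T$ for orthonormal vectors $e_i$. Define $F(X)=X-T(X)$ by
$$T(X)=U_1+\sum_{1\le i<N}\big(2\delta\,U_i\bullet X-\delta^i\big)U_{i+1}.$$
Then $\|K\|=2\delta\le1/2$, so (6.1) holds with $\kappa=2$ and $\Gamma=0$. By Proposition 3.2(a), $d_K(0)\le4\delta^2(N-1)$. The solution is $X^*=\sum_{i\le N}\delta^{i-1}U_i$.

We claim that $X^j=\sum_{i\le j}\delta^{i-1}U_i$ for $j\le N$. This holds for $j=0$. Suppose that it holds for some $j<N$. The operator $T(X^j)$ is diagonal. Its $i$-th entry is $\delta^{i-1}$ for $i\le j+1$ and $-\delta^{i-1}$ for $j+1<i\le N$. Hence the second component of $E(Z^j)$ is $-\delta^jU_{j+1}$, and $\|E(Z^j)\|\ge\delta^j$.

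Since $T$ is affine and $\omega=0$, the Newton point solves $X=\mathcal P_jT(X)$. The operator $\sum_{i\le j+1}\delta^{i-1}U_i$ satisfies this equation, and the solution is unique by Proposition 6.1. The squared residual at the Newton point is at most
$$\zeta_j^2+\delta^{2j+2}\le\tfrac18\|E(Z^j)\|^2.$$
So the step is accepted, and the claim follows.

Note that $\|E(Z^0)\|=1$. For (a), take $N=k+1$ and $\delta^2=d/(4k)$. For (b), take $N=\infty$ and $\delta=1/4$. □

## 7. Conclusions.

The semismoothness of the squared smoothing function is not uniform at any single scale, but it satisfies a dimension-free bound after summation over scales. For strongly monotone semidefinite problems this gives a global superlinear rate that does not depend on the spectrum of the solution. It also gives superlinear convergence on the cone of positive Hilbert–Schmidt operators under a compactness condition.

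The results have limits. The effective dimension can be as large as $n\|K\|^2$, and then the bounds depend on $n$. For a linear semidefinite program, they cover each proximal subproblem but not the outer iteration. The optimality in Proposition 6.3 concerns the unsmoothed method, and it is not a lower bound for all algorithms. We do not know whether the exponent in (5.3) can be improved for fixed $m$, or whether the line search of [22] can replace the safeguard without losing dimension independence.
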